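# Compact matrix groups and the moments of their characteristic polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a closed subgroup $G\le U(n)$ and $s\in\mathbb N$, let $M_s(G)$ be the $2s$-th absolute moment of the characteristic polynomial, averaged over $G$ and over the unit circle. These moments grow polynomially in $n$ for the classical groups and for the permutation matrices. We prove a converse, using the classification of finite simple groups. If $G$ is irreducible and $M_1(G)\le e^{c\sqrt n}$, then $n=md$ with $d\le m$ and $\binom{m+d}{d}\le M_1(G)$, and $G$ contains a classical or alternating group acting by $d$ copies of its natural $m$-dimensional representation or the dual. The inequality is sharp, and so is the range, up to the absolute constant $c$.

For large $n$ we list all irreducible groups with $M_1(G)<(n+2)(n+4)/8$. For fixed $s$ and large $n$ we show that generalized permutation matrices minimize $M_s$ among all finite groups. For irreducible groups with $M_1(G)\le n^C$, every $M_s$ grows polynomially, with an exponent that is either quadratic or exponential in $s$. For these groups the normalized logarithm of the modulus at a uniformly random point has only mixtures of centred Gaussians as limit laws.

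**Contents.** 1. Introduction. 2. Expectation of $|Z_G(x)|^{2s}$. 3. Groups with a small second moment. 4. Growth rates. 5. Convergence in distribution. 6. Concluding remarks.

## 1. Introduction

Keating and Snaith [KS] proposed the characteristic polynomial of a random unitary matrix as a model for the Riemann zeta function. The model rests on the following result.

**Theorem 1.1** ([KS]). *Let $g$ be Haar distributed in $U(n)$, and fix $|x|=1$ and $s\in\mathbb N$. Then*
$$\mathbb E\,|\det(I-xg)|^{2s}=\prod_{j=1}^n\frac{\Gamma(j)\Gamma(j+2s)}{\Gamma(j+s)^2}\asymp n^{s^2},\tag{1.1}$$
*and $\log|\det(I-xg)|/\sqrt{\log n}$ converges in distribution to a centred Gaussian of variance $1/2$.*

The much smaller group of permutation matrices behaves in a similar way. The moments below are due to Zeindler [Z], and the limit theorem to Hambly, Keevash, O'Connell and Stark [HKOS].

**Theorem 1.2** ([Z], [HKOS]). *Let $g$ be a uniform $n\times n$ permutation matrix. Fix $s\in\mathbb N$ and $|x|=1$, not a root of unity. Then*
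$$\mathbb E\,|\det(I-xg)|^{2s}\asymp n^{\binom{2s}{s}-1}.$$
*If $x$ is of finite type, then $\log|\det(I-xg)|/\sqrt{\log n}$ converges in distribution to a centred Gaussian of variance $\pi^2/12$.*

Which other groups have moments of polynomial size? The question also has an arithmetic meaning. A family of $L$-functions over a large finite field is governed by a compact monodromy group [KaS], and this group is not known in advance to be classical.

For a closed subgroup $G\le U(n)$ and a Haar distributed $g\in G$, we set
$$Z_G(x):=\det(I-xg),\qquad M_s(G):=\int_{|x|=1}\mathbb E\,|Z_G(x)|^{2s}\,dx\qquad(s\in\mathbb N),$$
where $dx$ is the uniform probability measure. The integrand is a non-negative trigonometric polynomial of degree at most $sn$. Its maximum therefore lies between $M_s(G)$ and $(2sn+1)M_s(G)$, so polynomial growth of the mean is equivalent to polynomial growth uniformly in $x$.

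We treat four cases, always for large $n$.

1. $G$ is irreducible and $M_1(G)\le e^{c\sqrt n}$. Then $G$ contains a large classical or alternating group in a multiple of its natural representation, up to duals, with a sharp bound on the multiplicity (Theorem 3.1). This is the main result.
2. $G$ is irreducible and $M_1(G)\le n^C$. Then every $M_s(G)$ is polynomially bounded. The exponent is quadratic in $s$, as in Theorem 1.1, or exponential in $s$, as in Theorem 1.2 (Theorem 4.1). At a random point $x$ there is a central limit theorem along subsequences, possibly with random variance (Theorem 5.1).
3. $G$ is irreducible and $M_1(G)<(n+2)(n+4)/8$. We give the complete list of such groups and the order of all their moments (Theorem 4.2).
4. $G$ is finite, possibly reducible, and $s$ is fixed. We find the exact minimum of $M_s(G)$. Its exponent is Zeindler's $\binom{2s}{s}-1$ (Theorem 4.3).

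The closest earlier results that we know concern extremal or special cases. Larsen's alternative [Ka] and the work of Guralnick and Tiep [GT] identify a group when a fixed moment of its trace equals that of a classical group. The smallest possible value $M_1(G)=n+1$ means that all exterior powers are irreducible. This holds for irreducible complex reflection groups by Steinberg's theorem and is used in [HPS]. Finite groups that are irreducible on all fundamental representations are treated by Magaard, Malle and Tiep [MMT]. For the full monomial group over a permutation group $P$, the number $M_1$ counts the orbits of $P$ on subsets. Theorem 3.1 is thus a linear counterpart of results of Babai and Pyber [BP] and, for infinite permutation groups, of Falque and Thiéry [FT].

We use three kinds of argument. The generating function of [Z] and the Cauchy identity, used as in Bump and Gamburd [BG], give the moments of wreath and tensor products. A Clifford reduction of the type used in [GT] then leads to simple groups, where we quote consequences of their classification. The limit theorem uses the method of moments, as in [DE] and in the theory of lacunary series.

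## 2. Expectation of $|Z_G(x)|^{2s}$

### 2.1. Definitions and notation

All matrix groups are closed. We write $M=M_1$ and $B_s=\binom{2s}{s}$, and identify the unit circle $\mathbb T$ with the scalar matrices. The groups $S_m,A_m\le U(m)$ consist of all, respectively all even, permutation matrices. The groups $S'_{m+1},A'_{m+1}\le U(m)$ are the restrictions of $S_{m+1},A_{m+1}$ to the vectors with coordinate sum zero. For even $m$, the compact symplectic group is $Sp(m)\le U(m)$.

For $H\le U(a)$ and $P\le S_r$, the wreath product $H\wr P\le U(ar)$ consists of block monomial matrices. For $H'\le U(b)$, the group $H\otimes H'\le U(ab)$ consists of all $h\otimes h'$.

**Definition 2.1.** The *standard groups* in $U(m)$ are
$$SU(m),\quad SO(m),\quad Sp(m),\quad A'_{m+1},\quad A_m .$$

We only need large $m$. All standard groups $K$ are then perfect. The first four are irreducible, and their normalizers $\widehat K$ in $U(m)$ are $U(m)$, $\mathbb TO(m)$, $\mathbb TSp(m)$ and $\mathbb TS'_{m+1}$. For these four, $\widehat K/K$ is abelian, and the image $PK$ of $K$ in $PU(m)$ is simple with trivial centralizer. Every automorphism of $K$ or of its Lie algebra is conjugation by an element of $\widehat K$, possibly composed with complex conjugation.

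A *system of blocks* for an irreducible group is an orthogonal decomposition of the space whose summands are permuted by the group. The group is *primitive* if no system has more than one block.

### 2.2. A representation for $M_s(G)$

**Lemma 2.2.** *Let $G\le U(V)$ and $n=\dim V$.*

1. *We have $M_s(G)=M_s(\mathbb TG)=\dim\operatorname{End}_{\mathbb TG}\big((\Lambda V)^{\otimes s}\big)$. In particular, $M(G)$ is at least the number of irreducible summands of $\Lambda V$, and $M_s(G)\ge M(G)\ge n+1=M(U(n))$.*
2. *If $H\le G$, then $M_s(G)\le M_s(H)\le[\mathbb TG:\mathbb TH]\,M_s(G)$.*
3. *If $V=V_1\oplus V_2$ and $G$ acts on $V_i$ through $G_i$, then $M_s(G)\ge M_s(G_1)M_s(G_2)$.*
4. *We have $M_s(G\otimes U(b))\ge M_s(G)$ and $M(U(a)\otimes U(b))=\binom{a+b}{a}$.*

*Proof.* The character of $\Lambda V$ is $\det(I+g)$, and $-xg$ is Haar distributed in $\mathbb TG$. This gives (1) and the first inequality in (2). The second inequality holds because the integrand is non-negative. For (3), apply (2) to $G\le\mathbb TG_1\times\mathbb TG_2$.

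For (4), the dual Cauchy identity gives
$$\Lambda(V\otimes\mathbb C^b)^{\otimes s}=\bigoplus_{\lambda_1\le b}S_\lambda(V^{\oplus s})\otimes S_{\lambda'}(\mathbb C^b),$$
where $S_\lambda$ is the Schur functor. Hence $M_s(G\otimes U(b))=\sum_{\lambda_1\le b}\dim\operatorname{End}_GS_\lambda(V^{\oplus s})$. The partitions with $\lambda_1\le1$ contribute $M_s(G)$. For $G=U(a)$ and $s=1$, the sum counts the partitions in an $a\times b$ box. ∎

### 2.3. Generating functions for wreath products

**Lemma 2.3.** *Let $\mathbb T\le H\le U(a)$ and $P\le S_r$, and let $c(\pi)$ be the number of cycles of $\pi$. Then*
$$M_s(H\wr P)=\frac1{|P|}\sum_{\pi\in P}M_s(H)^{c(\pi)},\qquad M_s(H\wr S_r)=\binom{M_s(H)+r-1}{r}.$$

*Proof.* Given $\pi$, a cycle of length $\lambda$ contributes a factor $\det(I-x^\lambda h)$. The matrices $h$ belonging to different cycles are independent and Haar distributed in $H$, and $x^\lambda h$ has the same law as $h$. The second formula is the cycle index of $S_r$. ∎

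For a closed subgroup $\Omega\le\mathbb T$, put $q=\operatorname{lcm}(2,|\Omega|)$, with $q=\infty$ if $\Omega=\mathbb T$. Define
$$\gamma_\Omega(s):=\begin{cases}B_s-1,&q>s,\\ \sum_{k\in q\mathbb Z}\binom{2s}{s+k}-2,&q\le s.\end{cases}$$

**Lemma 2.4.** *We have $M_s(\Omega\wr S_n)\asymp_s n^{\gamma_\Omega(s)}$. If $|\Omega|>s$, then $M_s(\Omega\wr S_n)=\binom{n+B_s-1}{n}$. Moreover $M_s(S'_{n+1})\asymp_sM_s(S_{n+1})$, which has order $n$ for $s=1$ and order $n^{2^{2s-1}-2}$ for $s\ge2$.*

*Proof.* Expand $|1-y|^{2s}=\sum_k(-1)^k\binom{2s}{s+k}y^k$ and use the cycle index as in [Z]. This gives
$$\sum_{n\ge0}t^n\,\mathbb E\,|Z_{\Omega\wr S_n}(x)|^{2s}=\prod_k(1-x^kt)^{(-1)^{k+1}\binom{2s}{s+k}},$$
where $k$ runs over the integers with $|k|\le s$ and $\Omega^k=\{1\}$. If $|\Omega|>s$, only $k=0$ occurs, and we get the exact formula.

In general, replace $x$ by $-x$ and take the constant term. We find that $M_s(\Omega\wr S_n)$ counts the solutions of
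$$\sum y_i=n,\qquad\sum k_iy_i=0.$$
There are $\binom{2s}{s+k}$ variables with $k_i=k$ for each admissible $k$. Those with odd $k_i$ lie in $\{0,1\}$, and those with even $k_i$ lie in $\mathbb Z_{\ge0}$. Let $B$ be the number of even variables.

If $q>s$, all even variables have $k_i=0$, and the count has order $n^{B_s-1}$. If $q\le s$, the two equations are independent on the even variables, so the count is $O(n^{B-2})$. For the lower bound, set the odd variables to zero and reserve three variables with $k_i=q,-q,0$. Choose the first in $[n/8,n/4]$ and the $B-3$ unreserved ones in $[0,\varepsilon n]$. For small $\varepsilon$, the equations determine the other two as non-negative integers.

Finally, $M_s(S'_{n+1})\le M_s(S_{n+1})\le4^sM_s(S'_{n+1})$ by Lemma 2.2(3) and $|1-x|\le2$. ∎

### 2.4. A lower bound for connected groups

**Lemma 2.5.** *Let $G\le U(V)$ be connected. If the half-sum of the positive coroots has at most $h$ distinct eigenvalues on $V$, then $M(G)\ge2^{\dim V/h}$.*

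*Proof.* Take a largest eigenspace and a basis $v_1,\dots,v_w$ of it consisting of weight vectors. Then $w\ge\dim V/h$. Let $\omega$ be the wedge product of a basis of the sum of all higher eigenspaces. Positive root vectors raise the eigenvalue, so they annihilate $\omega\wedge\bigwedge_{i\in I}v_i$ for every $I\subset\{1,\dots,w\}$. These are $2^w$ independent highest weight vectors in $\Lambda V$. ∎

For a classical group in its natural representation of dimension $a$, the eigenvalues lie in a progression of length $a$ and difference $1$. They add in tensor products. In particular,
$$M\big(U(a_1)\otimes\dots\otimes U(a_t)\big)\ge2^{a_1\cdots a_t/(a_1+\dots+a_t)}.\tag{2.1}$$

## 3. Groups with a small second moment

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $G\le U(n)$ be irreducible with $M(G)\le e^{c\sqrt n}$. Then $n=md$ with $d\le m$ and*
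$$\binom{m+d}{d}\le M(G),\tag{3.1}$$
*and there is a standard group $K\le U(m)$ such that a conjugate of $G$ contains*
$$\{\operatorname{diag}(k,\dots,k,\bar k,\dots,\bar k):k\in K\}.\tag{3.2}$$
*There are $d$ blocks in total, and the number of blocks $\bar k$ may be zero.*

**Remark.** By Section 2, equality holds in (3.1) for $U(m)\wr S_d$, $U(d)\wr S_m$ and $U(m)\otimes U(d)$.

**Remark.** The range is sharp up to the value of $c$. Let $U(\nu)$ act on $V=\Lambda^2\mathbb C^\nu$ with $\nu$ large. Then $\Lambda V$ is a sum of $2^{\nu-1}$ inequivalent irreducible representations [Mac, I.5, Ex. 9], so $M\le2^{\sqrt{2n}}$. The group (3.2) has an element with three distinct eigenvalues whose fixed space has codimension $2d\le2\sqrt n<\sqrt2\,\nu$. But if the fixed space of $\Lambda^2u$ has codimension below $\sqrt2\,\nu$, then $u$ has an eigenvalue of multiplicity at least $\nu-1$. In that case $\Lambda^2u$ has at most two distinct eigenvalues.

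We prove a more detailed statement, which we also need later. Call $J\le K^r$ a *product of diagonals* if $J=\prod_RJ_R$, where $R$ runs over the parts of a partition of $\{1,\dots,r\}$ and
$$J_R=\{(\phi_i(k))_{i\in R}:k\in K\}.$$
Here each $\phi_i$ is the identity or complex conjugation.

**Proposition 3.2.** *Let $G$ be as in Theorem 3.1, with $\mathbb T\le G$. Then $n=mer$, where $m\ge200$ and $d=er\le m/4$ satisfy (3.1). After conjugation, one of the following holds.*

* **(A)** *$G\le(\widehat K\otimes U(e))\wr S_r$ for an irreducible standard group $K\le U(m)$. Moreover, $G$ has a normal subgroup $J\le(K\otimes I_e)^r$ which is a product of diagonals.*
* **(B)** *$G\le(U(e)\wr S_m)\wr S_r$. Moreover, the image of $G$ in $S_m\wr S_r$ has a normal subgroup $J\le A_m^r$ which is a product of diagonals.*

### 3.1. Known facts

The first three facts depend on the classification of finite simple groups.

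**(F1)** For $D\ge71$, a finite subgroup of $U(D)$ has an abelian normal subgroup of index at most $(D+1)!$ [C].

**(F2)** A primitive permutation group of degree $m$ which does not contain $A_m$ has order less than $50\,m^{\sqrt m}$ [Mar].

**(F3)** Let a non-abelian finite simple group $S$ have an irreducible projective representation of degree $a>1$. Then either it is the representation $A'_{a+1}$, or $\log|\operatorname{Aut}S|=O(\sqrt a\log a)$.

Indeed, the bounds of [LS] give $O(\log^2a)$ for groups of Lie type. For $A_k$ with $k$ large, all other non-trivial projective degrees are at least $k(k-3)/4$, by [R] and Schur's theorem on spin representations. See also [KL, §5.3].

**(F4)** Consider a compact connected simple group of sufficiently large rank $\kappa$, whose natural representation $E_0$ has dimension $\nu$. An irreducible representation of degree $1<a\le\kappa^3/8$ is $E_0$ or $\bar E_0$, or else it is a constituent of a tensor product of two of these and $a\ge\nu^2/3$. This is [L, Theorem 5.1], with the characteristic taken large.

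**(F5)** A compact Lie group has a finite subgroup which meets every component [BS, Lemme 5.11].

### 3.2. Lifting the alternating group

**Lemma 3.3.** *Let $m\ge100$, $D\le m/2$ and $t\ge1$. No closed subgroup of $U(D)^t$ or $PU(D)^t$ maps onto $A_m$, or onto $PK$ for an irreducible standard group $K\le U(m)$.*

*Proof.* By taking preimages, it suffices to treat $L\le U(D)^t$. Let $L_i$ be the kernel of the first $i$ projections. The target is simple, so for some $i$ the group $L_{i-1}$ maps onto it and $L_i$ maps trivially. Since $L_{i-1}/L_i$ embeds in $U(D)$, we may assume $t=1$.

A connected target has dimension at least $m(m-1)/2>D^2$, which is impossible. An alternating target is, by (F5), a quotient of a finite subgroup of $U(D)$. Then (F1) gives $m!/2\le(\max(D,71)+1)!$, which is false. ∎

**Lemma 3.4.** *Let $m\ge\max(4D,200)$, and let $\Gamma\le U(D)\wr A_m$ map onto $A_m$. For a suitable choice of orthonormal bases in the blocks, $\Gamma$ contains $A_m\otimes I_D$.*

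*Proof.* Call the blocks $V_1,\dots,V_m$ and put $k=\max(2D,100)$. For a set $S$ of $k$ indices, let $\Gamma_S$ consist of the elements of $\Gamma$ which are the identity on every block outside $S$. It is the kernel of a homomorphism from the preimage of $\operatorname{Alt}(S)$ to $U(D)^{m-k}$. Its image in $\operatorname{Alt}(S)$ is therefore normal, and it is non-trivial by Lemma 3.3. So $\Gamma_S$ maps onto $\operatorname{Alt}(S)$.

We now use the classical construction of a 3-cycle as a commutator. Choose $S,S'$ with $S\cap S'=\{1\}$, $2\in S$ and $3\in S'$. Choose $g\in\Gamma_S$ and $h\in\Gamma_{S'}$ with $gV_1=V_2$ and $hV_1=V_3$. Then $t=ghg^{-1}h^{-1}$ acts by
$$v\mapsto gv\mapsto hv\mapsto v\qquad(v\in V_1),$$
and it is the identity on all other blocks.

For $i\ge3$, choose $g_i\in\Gamma$ which is the identity on $V_1\oplus V_2$ and maps $V_3$ to $V_i$. Transport an orthonormal basis of $V_1$ to $V_2$ by $g$, and to $V_i$ by $g_ih$. In these bases $g_itg_i^{-1}=(1\,2\,i)\otimes I_D$. These elements generate $A_m\otimes I_D$. ∎

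### 3.3. Primitive groups

**Lemma 3.5.** *Let $n$ be large, and let $\mathbb T\le H\le U(n)$ be primitive with $\log M(H)\le\sqrt n/10$. Then $n=ab$ with $a>b$, and after conjugation $H\le\widehat K\otimes U(b)$ for an irreducible standard group $K\le U(a)$. The image of $H$ in $PU(a)$ contains $PK$.*

*Proof.* After conjugation, write $H\le U(a_1)\otimes\dots\otimes U(a_t)$ with $a_1\ge\dots\ge a_t\ge2$ and $t\ge1$ maximal. At most two $a_i$ exceed $n^{1/3}$, and $t\le\log_2n$. If $a_1\le\sqrt n$, then $\sum a_i\le3\sqrt n$, and (2.1) gives the contradiction $M(H)\ge2^{\sqrt n/3}$. Hence
$$a:=a_1>\sqrt n>b:=n/a.$$

Put $E=\mathbb C^a$. Let $H_1\le U(E)$ be the preimage of the image of $H$ in $PU(E)$. It is irreducible and primitive. By the maximality of $t$, it lies in no proper tensor product of unitary groups. Lemma 2.2 gives
$$M(H)\ge M(H_1\otimes U(b))\ge M(H_1).$$
If all irreducible $H_1$-summands of $\Lambda E$ had dimension at most $2^{a/2}$, we would get $M(H)\ge2^{a/2}>2^{\sqrt n/2}$. Therefore
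$$\text{some irreducible $H_1$-summand of $\Lambda E$ has dimension greater than }2^{a/2}.\tag{3.3}$$
In particular, $[H_1:\mathbb T]>2^{a/2}$.

Let $N/\mathbb T$ be a minimal non-trivial closed normal subgroup of $H_1/\mathbb T$. By Clifford's theorem and primitivity, $E$ is isotypic under $N$. So $E=E'\otimes E''$, where $N$ acts irreducibly on $E'$ and trivially on $E''$, and $H_1\le U(E')\otimes U(E'')$. Since $N$ is not scalar, $\dim E'>1$. Hence $\dim E''=1$, and $N$ is irreducible.

By minimality, $N/\mathbb T$ is either finite abelian or a product $S^k$ of non-abelian simple groups permuted transitively by $H_1$. Here $S$ is finite or connected. A torus cannot occur, since its 2-torsion subgroup is characteristic.

*Case 1: $N/\mathbb T$ is abelian.* A non-scalar element of $N$ is conjugate to a non-trivial scalar multiple of itself, so its trace is zero. Orthogonality of characters gives $|N/\mathbb T|=a^2$. An element of $H_1/\mathbb T$ is determined by the automorphism it induces on $N$. Thus
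$$[H_1:\mathbb T]\le a^2\,|\operatorname{Aut}(N/\mathbb T)|=e^{O(\log^2a)},$$
contrary to (3.3).

*Case 2: $N/\mathbb T=S^k$ with $k\ge2$.* The preimages of two different factors commute. Indeed, their commutator defines a map $S\times S\to\mathbb T$ which is a homomorphism in each variable, and $S$ is perfect. Hence $E$ is a tensor product of $k$ spaces of dimension $u=a^{1/k}\ge2$. A subgroup of $H$ of index at most $k!$ lies in $U(u)^{\otimes k}\otimes U(b)$. We have $k\le\log_2n$ and $ku+b\le3\sqrt n$. So (2.1) gives the contradiction $M(H)\ge2^{\sqrt n/3}/k!$.

In the remaining cases $N/\mathbb T=S$ is simple. Its centralizer in $H_1/\mathbb T$ is trivial, by perfectness and Schur's lemma. So $H_1/\mathbb T\le\operatorname{Aut}S$.

*Case 3: $S$ is finite.* By (F3) and (3.3), $N=\mathbb TA'_{a+1}$ after conjugation. This is the assertion with $K=A'_{a+1}$.

*Case 4: $S$ is connected.* Then $N=\mathbb TK$ for a compact connected simple group $K$ of rank $\kappa$, and $[H_1:N]\le6$.

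Suppose that $a>\kappa^3/8$. Then $K$ has $O(a^{2/3})$ positive roots. A weight of $E$ pairs with any coroot to at most $a$ in absolute value, so a weight of $\Lambda E$ pairs with it to at most $a^2$. By Weyl's dimension formula, every irreducible summand of $\Lambda E$ has dimension $e^{O(a^{2/3}\log a)}$. This contradicts (3.3).

Hence $a\le\kappa^3/8$, and (F4) applies. Suppose that $E$ is neither natural nor dual to natural. Then Lemma 2.5 applies to $K\otimes U(b)$ with
$$h\le2\nu+b\le2\sqrt{3a}+b\le5\sqrt n.$$
This gives $M(H)\ge\frac16\,2^{\sqrt n/5}$, again a contradiction. So $K$ is $SU(a)$, $SO(a)$ or $Sp(a)$, and $H_1\le\widehat K$. ∎

### 3.4. Proof of Proposition 3.2

We take $c\le1/100$ sufficiently small. Since $n+1\le e^{c\sqrt n}$, this makes $n$ as large as we need. Put $\ell=\log_2M(G)$, so that $\ell\le2c\sqrt n$.

*Step 1: choice of the blocks.* Consider a system of $r$ blocks. Let $H$ be the group induced on one block by its stabilizer. Then $H$ is irreducible and contains $\mathbb T$, and $G\le H\wr S_r$ after conjugation. By Lemmas 2.2 and 2.3,
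$$M(G)\ge\binom{M(H)+r-1}{r}\ge\binom{n/r+r}{r}\ge2^{\min(r,\,n/r)}.\tag{3.4}$$
The first inequality also shows that $M(G)\ge M(H)$, and that
$$M(G)\ge M(H)^{r/2}\quad\text{if }M(H)\ge r^2.\tag{3.5}$$
Among the systems with $r\le\ell$, fix one with $r$ maximal. Its block dimension $n'=n/r$ satisfies $n'\ge\sqrt n$ and $n'\ge5r$.

*Step 2: the group $H$.* We show that $n'=me$ with
$$e\le\ell,\qquad M(H)\ge\binom{m+e}{e}.\tag{3.6}$$

Suppose first that $H$ is primitive. If $\log M(H)>\sqrt{n'}/10$, then (3.5) applies and gives $\log M(G)\ge r\sqrt{n'}/20\ge\sqrt n/20$, which is false. So Lemma 3.5 gives $H\le\widehat K\otimes U(e)$ with $K\le U(m)$ and $e<m$. By Lemma 2.2, $2^\ell\ge M(H)\ge\binom{m+e}{e}\ge2^e$.

Suppose next that $H$ is imprimitive. Choose a system for $H$ with the least number $m>1$ of blocks, and let $e$ be their dimension. Then $H\le U(e)\wr P$, where the induced permutation group $P\le S_m$ is primitive. Lemma 2.3 gives the second inequality in (3.6). The $G$-translates of these smaller blocks form a system of $mr$ blocks. By maximality $mr>\ell$, so (3.4) gives $e\le\ell$.

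*Step 3: the multiplicity.* Put $u=\min(m,e)$. We claim that $ur\le3\ell$. This is clear if $u\le3$. If $u\ge4$, then
$$M(H)\ge\max(m,e)^4/24\ge n'^2/24\ge r^2.$$
So (3.5) and $M(H)\ge2^u$ give $ur\le2\ell$.

On the other hand, $mr=n/e\ge n/\ell>3\ell$. Hence $u=e$, and
$$d=er\le3\ell,\qquad m\ge n/(3\ell)\ge12\ell\ge4d.\tag{3.7}$$
In particular $m\ge\sqrt n$ is large. Every monomial of degree $er$ in $m+1$ variables is a product of $r$ monomials of degree $e$. Therefore (3.4) and (3.6) give
$$M(G)\ge\binom{\binom{m+e}{e}+r-1}{r}\ge\binom{m+d}{d}.$$

*Step 4: the subgroup $J$.* Let $G_0\trianglelefteq G$ be the subgroup which preserves each of the $r$ blocks. Its image in $H$ is normal, of index at most $r!<m!/2$.

In the primitive case, the image of $G_0$ in $PU(m)$, taken on any one block, is therefore a non-trivial normal subgroup of the image of $H$. Every such subgroup contains $PK$. Let $G_1\trianglelefteq G$ be the kernel of $G_0\to PU(e)^r$. Its image in $PU(m)$ is non-trivial, since otherwise a closed subgroup of $PU(e)^r$ would map onto $PK$, contrary to Lemma 3.3. So this image also contains $PK$. Now $G_1\le(\widehat K\otimes I_e)^r$, the quotient $\widehat K/K$ is abelian, and $K$ is perfect. Hence $J=\overline{[G_1,G_1]}$ lies in $(K\otimes I_e)^r$ and projects onto each factor.

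In the imprimitive case, Lemma 2.3 gives $2^\ell\ge M(H)\ge2^m/|P|$. By (3.7) and (F2), $P$ contains $A_m$. The image of $G_0$ in $P$ is normal and non-trivial, so it contains $A_m$ too. Let $J$ be the commutator subgroup of the image of $G_0$ in $S_m^r$. It lies in $A_m^r$ and projects onto each factor.

By Goursat's lemma, a subdirect product of copies of a non-abelian simple group is a direct product of diagonals twisted by automorphisms. The same holds for simple Lie algebras. If $K$ is connected, we replace $J$ by its identity component and use the Lie algebra version. Conjugating by an element of $\widehat K^r$, respectively $S_m^r$, reduces each automorphism to the identity or to complex conjugation. This gives (A), respectively (B). ∎

### 3.5. Proof of Theorem 3.1

Apply Proposition 3.2 to $\mathbb TG$. In case (A), the group $J$ contains a group of the form (3.2). In case (B), $J$ contains the diagonal copy of $A_m$. Its preimage in $\mathbb TG$ lies in $U(d)\wr A_m$, so Lemma 3.4 gives (3.2) with $K=A_m$. In both cases the group (3.2) is perfect. It therefore lies in $[\mathbb TG,\mathbb TG]\le G$. ∎

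## 4. Growth rates

Fix $C\ge1$. Let $G\le U(n)$ be irreducible with $M(G)\le n^C$, and let $n$ be large in terms of $C$. Then Proposition 3.2 applies to $\mathbb TG$, and
$$d\le C.\tag{4.1}$$
Indeed, (3.1) first gives $2^d\le n^C$, so $m\ge n/(C\log_2n)$. If $d\ge d_0:=\lfloor C\rfloor+1$, it then gives $M(G)\ge m^{d_0}/d_0!>n^C$.

We say that $G$ has *classical type* in case (A) with $K$ connected, and *permutation type* otherwise.

### 4.1. Polynomial growth

**Theorem 4.1.** *Let $G\le U(n)$ be irreducible with $M_1(G)\le n^C$ and $n\ge n_0(C)$. Then, for all $s\in\mathbb N$,*
$$n^{s^2}\ll M_s(G)\ll n^{4C^2s^2}\qquad\text{if $G$ has classical type},$$
$$n^{\binom{2s}{s}-1}\ll M_s(G)\ll n^{4^{Cs}}\qquad\text{if $G$ has permutation type}.$$
*The implied constants depend only on $C$ and $s$.*

*Proof.* Put $t=sd\le Cs$.

For classical type, the lower bound follows from $G\le U(n)$ and (1.1). Each classical $K$ contains $U(\lfloor m/2\rfloor)$ acting by $u\oplus\bar u$, with one extra trivial summand if $m$ is odd. By (3.2), Lemma 2.2(2) and the Cauchy–Schwarz inequality,
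$$M_s(G)\le4^tM_{2t}\big(U(\lfloor m/2\rfloor)\big)\ll n^{4t^2}.$$

For permutation type, $K$ is $A_m$ or $A'_{m+1}$, and $M_s(G)\le M_t(K)\ll n^{4^t}$ by Lemma 2.4. For the lower bound, Lemmas 2.2 and 2.3 give
$$M_s(G)\ge M_s(S'_{m+1})\qquad\text{in case (A)},\tag{4.2}$$
$$M_s(G)\ge M_s\big((U(e)\wr S_m)\wr S_r\big)\asymp n^{r(M_s(U(e))-1)}\qquad\text{in case (B)}.\tag{4.3}$$
By (1.1), $M_s(U(e))$ is strictly increasing in $e$ and equals $B_s$ for $e=1$. Also $2^{2s-1}-2\ge B_s$ for $s\ge2$. With Lemma 2.4, both bounds are therefore $\gg n^{B_s-1}$. ∎

### 4.2. Linear growth

For $\Omega\le\mathbb T$, let $D(\Omega)$ be the group of diagonal matrices with entries in $\Omega$ and determinant $1$.

**Theorem 4.2.** *Let $n$ be large. Up to conjugacy, the irreducible groups $G\le U(n)$ with $M_1(G)<(n+2)(n+4)/8$ are exactly those in the table. All of them satisfy $M_1(G)\asymp n$. For $s\ge2$, they satisfy $M_s(G)\asymp_sn^{\gamma}$.*

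| Group | $\gamma$ |
|---|---|
| $SU(n)\le G\le U(n)$ | $s^2$ |
| $SO(n)\le G\le\mathbb TO(n)$ | $2s^2-s-1$ |
| $A'_{n+1}\le G\le\mathbb TS'_{n+1}$ | $2^{2s-1}-2$ |
| $D(\Omega)\rtimes A_n\le G\le\mathbb T(\Omega\wr S_n)$ with $\Omega\ne\{1\}$ | $\gamma_\Omega(s)$ |

*Proof.* The threshold equals $\binom{n/2+2}{2}$, so (4.1) and (3.1) give $d=1$. Under $Sp(n)$, the space $\Lambda^j\mathbb C^n$ has $\lfloor\min(j,n-j)/2\rfloor+1$ inequivalent irreducible summands. Summing over $j$ gives $M(Sp(n))=\binom{n/2+2}{2}$, so $K\ne Sp(n)$. Case (A) now gives the first three rows.

In case (B), we have $A_n\le G\le\mathbb T\wr S_n$ by Section 3.5. Let $\Omega$ be the group of all $z$ with $\operatorname{diag}(z,z^{-1},1,\dots,1)\in G$. Then $D(\Omega)\le G$. Write $g\in G$ as $t\pi$, with $t$ diagonal and $\pi\in S_n$. For $\sigma\in A_n$,
$$\sigma t\sigma^{-1}t^{-1}=\sigma g(\pi^{-1}\sigma^{-1}\pi)g^{-1}\in G.$$
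For a suitable 3-cycle $\sigma$, this matrix has the entry $t_j/t_i$ in position $i$, and entries $1$ outside the support of $\sigma$. Repeat the operation on this matrix with $(i\,p_1)(p_2\,p_3)$, where $p_1,p_2,p_3$ lie outside that support. The result shows that $t_j/t_i\in\Omega$. So $G\le\mathbb T(\Omega\wr S_n)$, and $\Omega\ne\{1\}$ by irreducibility.

All groups in the table are irreducible, so it remains to find their moments. The first row follows from (1.1), and the third from Lemma 2.4.

For even $n$, [ABK, Theorem 1.2] gives $M_1(SO(n))=n+2$ and $M_s(SO(n))\asymp n^{2s^2-s-1}$ for $s\ge2$. The same orders hold for odd $n$, since $M_s(SO(j+1))\le4^sM_s(SO(j))$ for every $j$.

In the last row, suppose first that $|\Omega|\le2s$. Then $\mathbb TG$ has index at most $4s$ in $\mathbb T(\Omega\wr S_n)$, and Lemma 2.4 applies. Now let $|\Omega|>2s$. The weights of the diagonal torus on $\operatorname{End}((\Lambda\mathbb C^n)^{\otimes s})$ have coordinates in $[-s,s]$. If such a weight is trivial on $\mathbb TD(\Omega)$, its coordinates are equal and sum to zero, so it vanishes. Hence $M_s(D(\Omega)\rtimes S_n)=M_s(\mathbb T\wr S_n)$, and $M_s(G)$ lies between this number and twice this number. ∎

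### 4.3. Finite groups

**Theorem 4.3.** *Let $s\in\mathbb N$ and $n\ge n_0(s)$. Every finite subgroup $G\le U(n)$, irreducible or not, satisfies*
$$M_s(G)\ge\binom{n+\binom{2s}{s}-1}{n}.$$
*Equality holds for $\Omega\wr S_n$ whenever $|\Omega|>s$.*

*Proof.* Call the right side $f(n)$. The case of equality is in Lemma 2.4, and the case $s=1$ is in Lemma 2.2(1). Let $s\ge2$.

Suppose that $G$ is irreducible and $M_s(G)<f(n)$. Then $M(G)\le n^{B_s}$, and $G$ has permutation type because it is finite. The right side of (4.3) equals $f(n)$ if $e=r=1$. In every other case, (4.2) or (4.3) has an exponent greater than $B_s-1$. This is a contradiction for large $n$.

Choose $n_*$ such that the bound holds for all finite irreducible groups of dimension at least $n_*$, and such that
$$(1+u)^{B_s-1}\le\max(1+un_*,2^u)\qquad\text{for all }u\ge0.$$
Let a general finite $G$ have irreducible summands of dimensions $n_1\ge n_2\ge\cdots$. If $n_1<n_*$, then Lemma 2.2 gives $M_s(G)\ge2^{n/n_*}\ge f(n)$ for large $n$. Otherwise put $u=(n-n_1)/n_1$. Then
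$$M_s(G)\ge f(n_1)\prod_{i\ge2}(n_i+1)\ge f(n_1)\max(1+un_1,2^u)\ge f(n_1)\Big(\frac n{n_1}\Big)^{B_s-1}\ge f(n).\qquad∎$$

## 5. Convergence in distribution

In this section $x$ is uniform on $\mathbb T$ and independent of $g$, and $\mathcal N$ is a standard real Gaussian.

**Theorem 5.1.** *Let $G_n\le U(n)$ be irreducible groups with $M_1(G_n)\le n^C$. Every subsequence has a further subsequence along which*
$$\frac{\log|Z_{G_n}(x)|}{\sqrt{\log n}}\xrightarrow{d}\sigma\mathcal N.$$
*Here $\sigma$ is independent of $\mathcal N$ and takes values in a compact subinterval of $(0,\infty)$ depending only on $C$. If $M_1(G_n)<(n+2)(n+4)/8$, then $\sigma^2$ is the constant $1/2$ or the constant $\pi^2/12$.*

**Remark.** Random variances do occur. For $U(m)\wr S_2$, Theorem 1.1 shows that $\sigma^2$ is $1$ or $1/2$ with equal probability.

We may assume that $\mathbb T\le G_n$, and that the type is constant along the subsequence. Write $X=\log|Z_{G_n}(x)|$. In each type we find $X'$ with $\mathbb E|X-X'|=o(\sqrt{\log n})$, some data on which to condition, and a function $v$ of these data, such that:

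* $v\asymp\log n$ with probability tending to $1$;
* each conditional moment of $X'/\sqrt v$ converges in probability to that of $\mathcal N$.

The method of moments then gives
$$\mathbb E\,e^{i\tau X/\sqrt{\log n}}=\mathbb E\,e^{-\tau^2v/(2\log n)}+o(1).$$
The theorem follows on passing to a subsequence along which $v/\log n$ converges in law. Its last assertion concerns the case $d=1$.

### 5.1. Permutation type

In case (A) we have $\widehat K\otimes U(e)\cong S_{m+1}\times U(e)$. Replace $S'_{m+1}$ by the full permutation representation. This adds a summand of dimension $d$ and changes $X$ by $O(1)$ in $L^1$. We may therefore work in case (B), and we do not use irreducibility again.

Merge those blocks of dimension $e$ which have the same stabilizer in $J$. Since $J$ is normal, $G_n$ permutes the merged blocks. They have dimension at most $d$. They form at most $r$ orbits of $J$, each of size $m$, and $J$ is the full product of the alternating groups of these orbits.

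Condition for the moment on the coset modulo $J$, which determines a permutation of the orbits. A $j$-cycle of orbits produces cycles of blocks of lengths $j\lambda$. Here $\lambda$ runs over the cycle lengths of a uniform element of a coset of $A_m$ in $S_m$. These elements are independent for different cycles of orbits. So their joint law has density at most $2^r$ with respect to that of independent uniform permutations. Two standard properties of uniform permutations therefore carry over:

* The number of cycles of $g$ on the blocks is $\asymp\log n$ with probability tending to $1$. If $d=1$, it is $(1+o(1))\log n$ in probability.
* For fixed $p$, the expected number of $p$-tuples of distinct cycles with given lengths $\lambda_1,\dots,\lambda_p$ is $O(1/(\lambda_1\cdots\lambda_p))$.

Summing over these cycles, we have
$$X=\sum_cf_c(x^{\lambda_c}),\qquad f_c(y)=\log|\det(I-yh_c)|,$$
where $h_c$ is unitary of size at most $d$. Each $f_c$ has mean zero and bounded $L^p$ norms for $p<\infty$. The quantity
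$$\|f_c\|_2^2=\frac12\sum_{k\ge1}\frac{|\operatorname{tr}h_c^k|^2}{k^2}$$
is continuous in $h_c$ and never zero, so it is bounded below. For $d=1$ it equals $\pi^2/12$.

Discard the cycles of length at most $Y=\exp((\log n)^{1/3})$. Replace each remaining $f_c$ by its Fejér mean $\tilde f_c$ of degree $F=\lceil\log^2n\rceil$, for which $\|f_c-\tilde f_c\|_2=O(F^{-1/2})$. Call the result $X'$. Then $\mathbb E|X-X'|=O((\log n)^{1/3})$. Put $v=\sum_c\|\tilde f_c\|_2^2$, summed over the remaining cycles. Then $v\asymp\log n$ with probability tending to $1$, and $v/\log n\to\pi^2/12$ in probability if $d=1$.

Fix $p$. Consider a relation $\sum k_i\lambda_{c_i}=0$ among at most $p$ distinct remaining cycles, with $0<|k_i|\le pF$. The last length is determined by the coefficients and the other lengths, and it exceeds $Y$. So the probability that such a relation exists is
$$O\big(F^p(\log n)^{p-1}/Y\big)=o(1).$$
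Now condition on an element $g$ with no such relation. Expanding in Fourier series shows that the first $p$ moments of $X'$ are those of $\sum_c\tilde f_c(y_c)$, where the $y_c$ are independent and uniform on $\mathbb T$. This is a sum of $\asymp\log n$ independent centred variables with bounded moments and total variance $v$. Its normalized moments tend to those of $\mathcal N$, as required.

### 5.2. Classical type

*Step 1: truncation.* Fix a smooth $\psi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $T=n/(\log n)^{1/4}$ and
$$X'=-\operatorname{Re}\sum_{k\ge1}\psi(k/T)\frac{x^k}{k}\operatorname{tr}g^k.$$
The function $\varphi(u)=(\psi(u/2)-\psi(u))/u$ is smooth with support in $[1/2,2]$, and
$$\sum_{k\ge1}(1-\psi(k/T))\frac{y^k}k=\sum_{j\ge0}\frac1{2^jT}\sum_k\varphi\Big(\frac k{2^jT}\Big)y^k.$$
By Poisson summation, the inner sums are bounded in $L^1(\mathbb T)$. So the left side has $L^1$ norm $O(1/T)$. Summing over the eigenvalues of $g$ gives $\mathbb E|X-X'|=O((\log n)^{1/4})$.

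*Step 2: the law on a coset.* Condition on $x$ and on the coset $g_0J$ of $g$. Write $\mathbb C^n=\bigoplus_RV_R$, where $V_R$ is the space on which $J_R$ acts non-trivially. Since $J$ is normal, $g_0$ permutes the $V_R$. A $j$-cycle through $V_R$ contributes $j\operatorname{tr}(g^{jk}|V_R)$ to $\operatorname{tr}g^{jk}$, and nothing to the other traces.

The restriction $g^j|V_R$ is uniform on a coset $bJ_R$, where $b$ normalizes $J_R$. These restrictions are independent for different cycles. With $E=\mathbb C^m$, write $V_R=(E\otimes W)\oplus(\bar E\otimes W')$. We may take $W\ne0$, and $W'=0$ unless $K=SU(m)$. By Schur's lemma there are three possibilities, in which $w,w'$ are fixed unitary matrices of size at most $d$.

* **(a)** $K$ is $SO(m)$ or $Sp(m)$. Then $g^j|V_R=u\otimes w$, with $u$ uniform on a component of $O(m)$ or on $Sp(m)$.
* **(b)** $K=SU(m)$ and $b$ induces an inner automorphism. Then $g^j|V_R=(u\otimes w)\oplus(\bar u\otimes w')$, with $u$ uniform on $SU(m)$.
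* **(c)** $K=SU(m)$ and $b$ induces an outer automorphism. Then $g^j$ exchanges the two summands. Its square acts on the first as $\bar uu\otimes w$, with $u$ uniform on $SU(m)$.

In (a) and (b), put $t_k=\operatorname{tr}u^k$ and $q=j$. In (c), put $t_k=\operatorname{tr}\big((\bar uu)^k\big)$ and $q=2j$. Then $X'$ is a sum of at least one and at most $r$ independent terms
$$-\operatorname{Re}\sum_k\psi(qk/T)\frac{x^{qk}}k\big(t_k\operatorname{tr}w^k+\bar t_k\operatorname{tr}w'^k\big),\tag{5.1}$$
where $w'$ appears only in (b).

*Step 3: Gaussian moments.* Give $t_k$ and $\bar t_k$ weight $k$. The joint moments of total weight at most $m/4$ are those of independent variables $\sqrt k\,\xi_k+\eta_k$, with constants $|\eta_k|\le1$. Here $\xi_k$ is a standard complex Gaussian in (b), and a standard real Gaussian in (a) and (c).

For $U(m)$, $O(m)$ and $Sp(m)$ this is the theorem of Diaconis and Shahshahani [DS], [DE]. It passes to $SU(m)$ and to each component of $O(m)$, because no non-trivial power of the determinant occurs in tensors of degree less than $m$.

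In (c), the $t_k$ are real. Each Schur module has an orthonormal basis in which $\bar u$ acts by the complex conjugate of the matrix of $u$. Orthogonality of matrix coefficients thus gives $\mathbb E\,s_\lambda(\bar uu)=1$ for every Schur function with at most $m$ rows. For a partition $\mu$ of size at most $m$, with $a_k$ parts equal to $k$, we obtain
$$\mathbb E\prod_kt_k^{a_k}=\sum_\lambda\chi^\lambda(\mu)=\prod_k\mathbb E\big(\sqrt k\,\xi_k+\mathbf 1_{k\text{ odd}}\big)^{a_k}.$$
The second equality holds because both sides count the square roots of a permutation of cycle type $\mu$.

*Step 4: mean and variance.* We have $T=o(m)$. So for large $n$, each fixed conditional moment of $X'$ equals that of the Gaussian obtained by making this substitution in (5.1). The mean of that Gaussian is a trigonometric polynomial in $x$ with coefficients $O(1/k)$, and is therefore $O(1)$ in $L^2$.

Let $v$ be its variance. The term (5.1) contributes
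$$\frac12\sum_k\psi(qk/T)^2\,\frac{|\operatorname{tr}w^k|^2+|\operatorname{tr}w'^k|^2}{k}\tag{5.2}$$
to $v$, together with a trigonometric polynomial in $x$ which is again $O(1)$ in $L^2$. The sum (5.2) is $O(\log n)$. It is at least $\frac12\log T-O(1)$, as one sees by keeping only $k\le T/(2q)$, expanding $|\operatorname{tr}w^k|^2$ in eigenvalues, and using that the partial sums of $\sum\cos(k\theta)/k$ are at least $-1$.

Hence $v\asymp\log n$ with probability tending to $1$. If $d=1$, there is one term and $w$ has size one, so $v/\log n\to1/2$ in probability. This completes the proof of Theorem 5.1. ∎

## 6. Concluding remarks

Apart from Theorem 4.3, our results concern irreducible groups. By Lemma 2.2(3), a bound on $M_1$ passes to each irreducible summand, so Theorem 3.1 describes every summand of sufficiently large dimension. All our moments have $s\in\mathbb N$, and $x$ is always averaged over the circle. We leave the following questions open.

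1. Does a polynomial bound on $M_s(G)$ for one real $0<s<1$ already force a subgroup of the form (3.2) with bounded $d$?
2. Which irreducible groups satisfy the weaker bound $M_1(G)=e^{o(n)}$?
3. Can Theorem 3.1 be proved without the classification of finite simple groups?
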